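\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{The cost of energy stability: iteration bounds for boosted convex splitting of metastable Allen--Cahn layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many iterations are needed to remove metastable transition layers of the one-dimensional periodic Ginzburg--Landau energy, with interface width $\varepsilon$ and a truncated quartic potential. Call a sequence $\eta$-stable, $0\le\eta\le1$, if the energy exceeds its initial value by at most $\eta$ along the polygon through the iterates. Starting from well-prepared layers at minimal distance $a$, every $\eta$-stable sequence needs at least $c(\eta+e^{-2a/\varepsilon})^{-1/4}$ steps. The case $\eta=0$ includes all convex majorization schemes, with arbitrarily varying splittings, time steps and preconditioners. For $\eta$ below a power of $\varepsilon$, the bound extends to flat interfaces in every dimension. For generic layer positions and small $\varepsilon$, a boosted BDF2/Adams--Bashforth scheme attains the bound up to a factor $O(\varepsilon^{-2})$. For fixed $\eta>0$ it needs only $O(\varepsilon^{-2})$ iterations from any datum of bounded energy that is close enough in $L^1$ to a generic pattern, and it follows the whole coarsening sequence of that pattern. All counts refer to exact linear solves without spatial discretization.
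\end{abstract}

\paragraph{MSCodes.} 65K10, 65M12, 65Y20, 90C26, 35B25.

\section{Introduction}
This paper concerns the minimization of the Ginzburg--Landau energy
\begin{equation}\label{eq:E}
E(u)=\int_{\T_R}\tfrac12|u'|^2+W(u)\,dx ,\qquad \T_R=\mathbb R/R\mathbb Z,
\end{equation}
where $W$ is a double-well potential. After rescaling, this is the phase-field energy on the unit circle with interface width $\varepsilon=1/R$. Its $L^2$ gradient flow is the Allen--Cahn equation.

Convex splitting \cite{ES,Eyre} is the standard energy-stable discretization of this flow, and it is an instance of the difference-of-convex algorithm. Shen, Shang and Sun \cite{SSS} start from the second-order scheme
\begin{equation}\label{eq:bdf}
\frac{3u^{n+1}-4u^n+u^{n-1}}{2\tau}-(u^{n+1})''+2W'(u^n)-W'(u^{n-1})=0,
\end{equation}
where $\tau=3\delta t/4$ in their notation. They add a preconditioner and a \emph{boost}, which prolongs the computed step by a line search as in \cite{AFV}. They prove convergence in finite dimensions under the Kurdyka--\L ojasiewicz property, and they observe numerically that boosting saves iterations. Lower complexity bounds and nonmonotone line searches are among the directions they leave open.

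We ask how much a boost can gain on a phase-field energy, and how much is lost by insisting on energy stability. Metastability is the natural test. Layers at distance $\ell$ move with speed of order $e^{-2\ell}$ \cite{CP,FH,BK}. The shortest interval between layers eventually collapses, and the process repeats \cite{Chen}. Since $\ell$ is of order $1/\varepsilon$, the flow takes an exponentially long time to coarsen.

The closest lower bound that we know is due to Dondl, Onwunta, Striet and Wojtowytsch \cite{DOSW}. For a fixed splitting of the potential, they show that the effective time step is limited by a power of $\varepsilon$; see also the formal asymptotics in \cite{CLPW}. Such a limit does not apply to methods that adapt the splitting or the metric to the current iterate. Worst-case rates of the boosted algorithm on general function classes are studied in \cite{AKT}, and a nonmonotone version in \cite{FSS}. We know of no earlier proof that boosting turns an exponential iteration count for a phase-field energy into a polynomial one.

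We make two contributions. To describe them, let $\eta\in[0,1]$ be the permitted excess over the initial energy along the polygon through the iterates. Let $\ell_0$ be the shortest distance between the layers of a well-prepared datum.

First, every method needs at least $c(\eta+e^{-2\ell_0})^{-1/4}$ steps to remove a pair of layers (Theorem \ref{thm:lower}). Nothing is assumed about how the steps are computed. In particular, no choice of convex majorants avoids an exponential cost.

Second, for generic layer positions and large $R$, a boosted version of \eqref{eq:bdf} removes all layers in at most $CR^2(\eta+e^{-2\ell_0})^{-1/4}$ steps (Theorem \ref{thm:upper}). The minimizers $\pm1$ are of course known in advance. The content of the theorem is that the iterates pass through the whole coarsening sequence and end in the phase that it selects. For such data we obtain the following comparison.
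\begin{center}
\begin{tabular}{ll}
\hline
Method & Iterations\\ \hline
\eqref{eq:bdf}, also with the bounded boosts of FlowBBAp \cite{SSS} & at least $c\,e^{2\ell_0}$\\
best method with $\eta=0$ & between $c\,e^{\ell_0/2}$ and $CR^2e^{\ell_0/2}$\\
Algorithm \ref{alg} with $\eta=R^{-k}$, $k\ge0$ & at most $CR^{2+k/4}$\\ \hline
\end{tabular}
\end{center}

Several ingredients are borrowed. The facts about layer profiles in Section \ref{sec:pre} are classical \cite{CP,FH,Chen,OR}, and we include proofs for completeness. The first line of the table is the energy argument of Bronsard and Kohn \cite{BK}. Jarre \cite{Jarre} counted the segments of descending polygons in a curved valley for Nesterov's Chebyshev--Rosenbrock function; our count uses Bogomolny's first-order operator \cite{Bog}. Alternating many short steps with one long step is the idea of projective integration \cite{GK}, and of the method in \cite{DDJ} for degenerate minima.

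Section \ref{sec:alg} collects the preliminaries and presents the algorithm. Section \ref{sec:main} proves the two bounds. Section \ref{sec:dim} extends the lower bound to higher dimensions, and Section \ref{sec:concl} concludes.

\section{Algorithm and energy stability}\label{sec:alg}
\subsection{Preliminary}\label{sec:pre}
As in \cite{SSS}, the explicit part of the energy has a globally Lipschitz gradient. The following assumption holds throughout.
\begin{assumption}
The potential $W\in C^4(\mathbb R)$ equals $\frac12(1-u^2)^2$ on $[-2,2]$, satisfies $W\ge1$ elsewhere, and has bounded derivatives of orders $2$, $3$ and $4$. With $L=\sup|W''|$, the step $\tau$ is fixed and $0<\tau L<1/4$.
\end{assumption}
Put $S=3/(2\tau)>6L$. We equip $X=H^1(\T_R)$, $R\ge1$, with the inner product $\langle v,w\rangle=\int v'w'+Svw$ and its norm $\|\cdot\|$. Gradients, Hessians and orthogonality refer to this product. Thus
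\[
\nabla E(u)=(S-\partial_x^2)^{-1}\big(-u''+W'(u)\big),\qquad \nabla^2E(u)\le I .
\]
Since $\|v\|_\infty\le C\|v\|$, the derivatives of $E$ of orders $2$ to $4$ are bounded uniformly in $R$. Unless we say otherwise, constants depend only on $W$, $\tau$, and upper bounds for the energy and the number of layers. We write $x\asymp y$ for $cy\le x\le Cy$.

Let $N\ge2$ be even, let $h_1<\dots<h_N<h_1+R$, and set $h_{j+N}=h_j+R$. The profile with layers at $h$ is
\[
U(h)(x)=-1+\sum_{k\in\mathbb Z}\big[\tanh(x-h_{2k-1})-\tanh(x-h_{2k})\big]\in(-1,1).
\]
These profiles are our well-prepared data. We use the abbreviations
\begin{gather*}
\ell_j=h_{j+1}-h_j,\qquad \ell=\min_j\ell_j,\qquad \delta=e^{-2\ell},\qquad \beta=\ell\delta,\\
Z=\sum_{j=1}^Ne^{-2\ell_j},\qquad f=\tfrac12\nabla_hZ,\qquad f_j=e^{-2\ell_j}-e^{-2\ell_{j-1}} .
\end{gather*}
Further, $V(h)=E(U(h))$, $g=\nabla E(U(h))$ and $K=\nabla^2E(U(h))$. Let $\Pi$ be the orthogonal projection onto $T_h=\operatorname{span}\{\partial_{h_j}U\}$, and let $\Pi^\perp=I-\Pi$.

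\begin{lemma}\label{lem:profile}
There are $L_0,\gamma>0$ such that the following hold for $\ell\ge L_0$.
\begin{itemize}
\item[\rm(a)] $V=\frac43N-16Z+O(\ell\delta^{3/2})$ and $\nabla_hV=-32f+O(\delta^{3/2})$.
\item[\rm(b)] $\|g\|+\|K\Pi\|\le C\beta$, and the $L^2$ Gram matrix of the $\partial_{h_j}U$ is $\frac43I+O(\delta^{1/2})$.
\item[\rm(c)] $\langle Kv,v\rangle\ge\gamma\|v\|^2$ for $v\perp T_h$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $q=\tanh$, so that $q'=1-q^2$, $q''=W'(q)$ and $W''(q)=4-6q'$. Let $I_j$ be the cell between the midpoints of the two gaps adjacent to $h_j$. On $I_j$ put $y=x-h_j$, $\sigma_j=(-1)^{j-1}$ and $\sigma_jU=q(y)+p$. Set
\[
p_-=2e^{-2(\ell_{j-1}+y)},\qquad p_+=2e^{-2(\ell_j-y)},\qquad P=p_-+p_+ .
\]
Summing the tails of the other layers gives $p=p_--p_++O(P^2+\delta P)$. This expansion may be differentiated once, and $p''=4p+O(P^2)$. On $I_j$ we have
\[
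P+\int_{I_j}P\le C\delta^{1/2},\qquad Pq'\le C\delta,\qquad \|Pq'+P^2+\delta P\|_{L^2(I_j)}\le C\beta .
\]

(b) Taylor expansion gives
\begin{equation}\label{eq:res}
\sigma_j\big(-U''+W'(U)\big)=W'(q+p)-W'(q)-p''=-6q'p+O(P^2),
\end{equation}
which bounds $g$. The function $\partial_{h_i}U$ is the periodization of $-\sigma_iq'(x-h_i)$, and $q'$ is annihilated by $-\partial_x^2+W''(q)$. Hence $(-\partial_x^2+W''(U))\partial_{h_i}U=O(Pq'+P^2)$ on every cell. Distinct translates of $q'$ and $q''$ have overlap $O(\delta^{1/2})$, and $\int q'^2=4/3$. This proves (b).

(a) By \eqref{eq:res}, the residual is $O(\delta)$ everywhere. The integral of $q'(x-h_j)$ outside $I_j$ is $O(\delta^{1/2})$. Since $\int_{\mathbb R}q'^2e^{\pm2y}\,dy=8/3$, we get
\[
\partial_{h_j}V=6\int_{\mathbb R}q'^2(p_--p_+)\,dy+O(\delta^{3/2})=-32f_j+O(\delta^{3/2}).
\]
With $\Phi(u)=u-u^3/3$, the energy of the cell equals
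\[
\tfrac12\int_{I_j}(p'+2qp+p^2)^2+\big[\Phi(q+p)\big]_{\partial I_j}.
\]
For $y>0$ we have $p'+2qp+p^2=-4p_++O(Pq'+P^2+\delta P)$. This half of the integral term is therefore $8e^{-2\ell_j}+O(\ell\delta^{3/2})$. At the right endpoint $q+p=1-4e^{-\ell_j}+O(\delta)$, so $\Phi=\frac23-16e^{-2\ell_j}+O(\delta^{3/2})$ there. The left half is symmetric. Summing over the cells proves (a).

(c) On the line, $-\partial_x^2+W''(q)$ is a P\"oschl--Teller operator with spectrum $\{0,3\}\cup[4,\infty)$, and $0$ is simple. Localize with a quadratic partition of unity on the cells enlarged by $\ell/4$, with derivatives $O(1/\ell)$. For large $\ell$ this gives $\langle Kv,v\rangle\ge2\|v\|_{L^2}^2$ on a subspace of codimension $N$. As $W''$ is bounded, $\langle Kv,v\rangle\ge2\gamma\|v\|^2$ there for some $\gamma>0$. So the spectral subspace of $K$ below $2\gamma$ has dimension at most $N$. By (b), it has dimension $N$ and is $O(\beta)$-close to $T_h$. This yields (c).
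\end{proof}

We enlarge the constant $L_0$ finitely many times below. By the implicit function theorem, every $u$ within a fixed small distance of a profile with $\ell\ge L_0$ has smooth, locally unique coordinates $u=U(h)+v$ with $v\perp T_h$. All bounds are uniform in $R$. If $u+d=U(h')+v'$ with $d$ small, then
\begin{equation}\label{eq:coord}
DU(h)(h'-h)=\Pi d+O(\|d\|^2+\|d\|\|v\|),\qquad v'=v+\Pi^\perp d+O(\|d\|^2+\|d\|\|v\|).
\end{equation}
By Lemma \ref{lem:profile}, there is $\bar r>0$ such that for $\|v\|\le\bar r$
\begin{equation}\label{eq:tube}
\tfrac\gamma4\|v\|^2-C\beta^2\le E(u)-V(h)\le C(\|v\|^2+\beta^2).
\end{equation}
We regard the constants $\pm1$ as profiles with $N=0$ and $\ell=\infty$.

\begin{lemma}\label{lem:PS}
For all $E_1,r>0$ there are $g_0,R_0>0$ with the following property. If $R\ge R_0$, $E(u)\le E_1$ and $\|\nabla E(u)\|\le g_0$, then there is a profile $U$ with some number $N$ of layers such that
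\[
\|u-U\|\le r,\qquad \ell\ge1/r,\qquad |E(u)-\tfrac43N|\le r .
\]
\end{lemma}
\begin{proof}
Take a sequence with $R\to\infty$, bounded energy and $\nabla E(u)\to0$. The functions are uniformly bounded and uniformly H\"older continuous. Each point with $\operatorname{dist}(u,\{\pm1\})\ge1/2$ therefore carries a fixed amount of energy in its unit neighbourhood. Along a subsequence, these points form a fixed number $N$ of clusters of bounded diameter whose mutual distances diverge.

Every local limit of translates of $u$ is a finite-energy solution of $u''=W'(u)$ on $\mathbb R$. It satisfies $u'^2=2W(u)$, so it is $\pm1$ or a translate of $\pm q$. The limit is a translate of $\pm q$ at each cluster, with alternating signs, and it is $\pm1$ far from the clusters. For the corresponding profile $U$, the difference $v=u-U$ thus tends to $0$ uniformly. Let $J$ be the set of points within distance $2$ of a layer. Then
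\[
o(1)\|v\|=\langle\nabla E(u)-\nabla E(U),v\rangle\ge\int(v'^2+v^2)-C\int_Jv^2 ,
\]
so $\|v\|\to0$. Lemma \ref{lem:profile} gives the statement about the energy.
\end{proof}

\subsection{Algorithm and energy decay}
\begin{definition}
A sequence $(u^n)$ is \emph{$\eta$-stable} if $E\le E(u^0)+\eta$ on every segment $[u^n,u^{n+1}]$.
\end{definition}

\begin{proposition}\label{prop:stable}
Each of the following conditions implies that $(u^n)$ is $0$-stable.
\begin{itemize}
\item[\rm(a)] For every $n$ there is a convex $Q_n\ge E$ with $Q_n(u^{n+1})\le Q_n(u^n)=E(u^n)$.
\item[\rm(b)] For every $n$, $E(u^{n+1})+\frac L2\|u^{n+1}-u^n\|_{L^2}^2\le E(u^0)$.
\end{itemize}
\end{proposition}
\begin{proof}
In case (a), $E\le Q_n\le E(u^n)$ on the segment. In case (b), convexity of $E+\frac L2\|\cdot\|_{L^2}^2$ gives, for $t\in[0,1]$,
\begin{equation}\label{eq:seg}
E((1-t)u+tv)\le(1-t)E(u)+t\big(E(v)+\tfrac L2\|v-u\|_{L^2}^2\big).
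\end{equation}
Apply this with $u=u^n$ and $v=u^{n+1}$.
\end{proof}

\begin{remark}\label{rem:class}
Condition (a) covers first-order convex splitting with any decomposition, time step and positive semidefinite preconditioner. These may change at every step, and the subproblem need only be decreased. The algorithm FlowBBAp of \cite{SSS} satisfies (b) by the modified energy inequality in \cite[Lemma 4]{SSS}, whose derivation does not use the dimension. That inequality also gives
\begin{equation}\label{eq:suff}
\sum_{i<k}\|u^{i+1}-u^i\|^2_{L^2}\le\Lambda\big(E(u^0)-E(u^k)\big)\quad\text{for all }k,
\end{equation}
with $\Lambda$ independent of $R$. Decay of the energy at the iterates alone does not imply $0$-stability, and it cannot yield a lower bound, since it allows $u^1\equiv1$.
\end{remark}

In terms of $d^n=u^{n+1}-u^n$, scheme \eqref{eq:bdf} reads
\begin{equation}\label{eq:plain}
d^n=-\nabla E(u^n)+B_nd^{n-1},\qquad B_n=(S-\partial_x^2)^{-1}\Big(\frac S3-\int_0^1W''(u^n-td^{n-1})\,dt\Big).
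\end{equation}
We call this a \emph{plain step}. Here $\|B_n\|\le\kappa:=\frac13+\frac LS<\frac12$. Since $\nabla^2E\le I$,
\[
E(u^{n+1})\le E(u^n)-\tfrac12\|d^n\|^2+\kappa\|d^n\|\|d^{n-1}\| .
\]
Hence the modified energy $\cE_n=E(u^n)+\frac14\|d^{n-1}\|^2$ satisfies, at every plain step,
\begin{equation}\label{eq:decay}
\cE_{n+1}\le\cE_n-\big(\tfrac14-\tfrac\kappa2\big)\big(\|d^n\|^2+\|d^{n-1}\|^2\big).
\end{equation}

Our algorithm boosts rarely. It waits until the increment has aligned with the slow motion. It then chooses the length of the boost from the available energy budget and resets the memory.

\begin{algorithm}[H]
\caption{Second-order convex splitting with budgeted boosts}\label{alg}
Choose $u^0$, $\eta\in[0,1]$, $s\in(0,1)$ and $m\in\mathbb N$. Set $d^{-1}=0$. For $n=0,1,\dots$:
\begin{enumerate}
\item If $E(u^n)\ge1$ and each of the last $m$ steps was a plain step of norm at most $s^2$, take a boost:
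\begin{gather*}
b_n=E(u^0)+\eta-E(u^n),\qquad \lambda_n=s\max\big\{\min(1,b_n)^{1/4},\ \|d^{n-1}\|^{1/3}\big\},\\
u^{n+1}=u^n+\lambda_n\,d^{n-1}/\|d^{n-1}\|,\qquad d^n=0 .
\end{gather*}
\item Otherwise compute $d^n$ from \eqref{eq:plain} and set $u^{n+1}=u^n+d^n$.
\end{enumerate}
\end{algorithm}

The algorithm uses no information about layers. A plain step costs one solve with the fixed operator $S-\partial_x^2$.

\section{The iteration complexity of metastable coarsening}\label{sec:main}
\subsection{The lower bound}
\begin{theorem}\label{thm:lower}
For every even $N\ge2$ there are $c,L_*>0$ with the following property. Let $u^0=U(h^0)$ have $N$ layers and shortest gap $\ell_0\ge L_*$, and put $\delta_0=e^{-2\ell_0}$. Let $0\le\eta\le1$, and let $u^0,\dots,u^n$ be $\eta$-stable with $E(u^n)\le E(u^0)-1$. Then
\[
n\ge c\,(\eta+\delta_0)^{-1/4}.
\]
If $\eta=0$ and \eqref{eq:suff} holds, then also $n\ge c/(\Lambda\delta_0)$.
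\end{theorem}
\begin{proof}
Put $\xi=\eta+\delta_0$. Since $n\ge1$, we may assume that $\xi$ is small. Follow the polygon in the coordinates $u=U(h)+v$ as long as $\|v\|\le\bar r$ and $|h-h^0|_\infty\le1$. In this region $|V(h)-V(h^0)|\le C\delta_0$, so \eqref{eq:tube} gives
\begin{equation}\label{eq:thin}
\|v\|^2\le C\xi,\qquad E(u)\ge E(u^0)-C\delta_0 .
\end{equation}
By the second inequality the polygon must leave the region. By the first, it reaches the boundary at a point $u^*$ with $|h_j-h_j^0|=1$ for some $j$. We stop the polygon at $u^*$.

On $J=[h_j^0-2,h_j^0+2]$ consider $\mathcal B(u)=u'-\sigma_j(1-u^2)$. This operator vanishes on all translates of $\sigma_jq$. Every point of the stopped polygon is within $C\xi^{1/2}$ of such a translate in $H^1(J)$, so $\|\mathcal B(u)\|_{L^2(J)}\le C\xi^{1/2}$. Now use the identity
\[
\mathcal B(u)+\mathcal B(\tilde u)-2\mathcal B\Big(\frac{u+\tilde u}2\Big)=\frac{\sigma_j}2(u-\tilde u)^2 .
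\]
It shows that every segment of the stopped polygon has length at most $C\xi^{1/4}$ in $L^4(J)$. On the other hand $\|u^*-u^0\|_{L^4(J)}\ge c$, because the layer has moved by one unit. The first claim follows.

For the second claim, let $u^k$ be the last iterate before $u^*$. Then $\|u^k-u^0\|_{L^4(J)}\ge c/2$. Both functions are bounded, so their $L^2$ distance is also bounded below. The Cauchy--Schwarz inequality, \eqref{eq:suff} and \eqref{eq:thin} give $c\le k\Lambda\delta_0$.
\end{proof}

\subsection{The upper bound for Algorithm \ref{alg}}
Let $B=(S-\partial_x^2)^{-1}(S/3-W''(U(h)))$ and $\tilde K=\Pi^\perp K\Pi^\perp$. Then $\|B\|\le\kappa$, $0\le\tilde K\le I$ and $\|K-\tilde K\|\le C\beta$. We define the slow increment $w(h)\in T_h$ and the correction $\bar v(h)\perp T_h$ by
\begin{equation}\label{eq:w}
w=-g-\tilde K\bar v+Bw .
\end{equation}
The $\Pi$-component of this equation determines $w$, and the other component then determines $\bar v$. The operators $\Pi,B,K$ have bounded $h$-derivatives, and $\partial_{h_j}g=K\partial_{h_j}U$. So $w$, $\bar v$ and their $h$-derivatives are $O(\beta)$. Moreover,
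\[
\langle(I-B)v,\tilde v\rangle=\langle Kv,\tilde v\rangle+\tau^{-1}\int v\tilde v .
\]
Testing \eqref{eq:w} with $\partial_{h_j}U$ and using Lemma \ref{lem:profile}, we find
\begin{equation}\label{eq:vel}
w=DU(h)\big(24\tau f+O(\delta^{3/2})\big).
\end{equation}
For $u^n=U(h^n)+v^n$, we write $\delta_n,\beta_n$ for the values at $h^n$ and set
\[
\zeta_n=\|v^n-\bar v(h^n)\|+\|d^{n-1}-w(h^n)\| .
\]

\begin{lemma}[Relaxation]\label{lem:relax}
There are $\rho\in(0,1)$ and $\bar\zeta>0$ such that the following holds. If $\zeta_k\le\bar\zeta$, then for $n\ge k$, as long as the steps are plain and $\ell\ge L_0$,
\[
\zeta_n\le C\rho^{n-k}\zeta_k+C\beta_n^2,\qquad h^{n+1}-h^n=24\tau f(h^n)+O(\delta_n^{3/2}+\rho^{n-k}\zeta_k).
\]
\end{lemma}
\begin{proof}
Put $x^n=v^n-\bar v(h^n)$, $z^n=d^{n-1}-w(h^n)$ and $z'=-\tilde Kx^n+Bz^n$, with all operators taken at $h^n$. By \eqref{eq:plain}, \eqref{eq:w} and \eqref{eq:coord}, the identities
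\[
d^n=w+z',\quad DU(h^n)(h^{n+1}-h^n)=w+\Pi z',\quad x^{n+1}=x^n+\Pi^\perp z',\quad z^{n+1}=z'
\]
hold up to errors $O((\zeta_n+\beta_n)^2)$.

Let $|(x,z)|_h^2=\frac12\langle\tilde Kx,x\rangle+\frac14\|z\|^2$. For $x\perp T_h$ this is equivalent to $\|x\|^2+\|z\|^2$. The computation that gave \eqref{eq:decay} yields
\[
|(x^n+\Pi^\perp z',z')|_{h^n}^2\le|(x^n,z^n)|_{h^n}^2-\big(\tfrac14-\tfrac\kappa2\big)\big(\|z'\|^2+\|z^n\|^2\big).
\]
Also $\gamma\|x^n\|\le\|z'\|+\|z^n\|$. So the linear part contracts this norm by a fixed factor.

Replacing $h^n$ by $h^{n+1}$ changes both the norm and $\beta$ by a factor $1+O(\zeta_n+\beta_n)$. For small $\bar\zeta$ and large $L_0$ we obtain
\[
|(x^{n+1},z^{n+1})|_{h^{n+1}}\le\rho\,|(x^n,z^n)|_{h^n}+C\beta_n^2,\qquad \beta_{n+1}^2\ge\rho^{1/2}\beta_n^2,
\]
with $\rho<1$. Induction gives the first estimate and keeps $\zeta_n$ small. The second estimate follows from \eqref{eq:vel} and $\beta^2\le C\delta^{3/2}$.
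\end{proof}

From now on $m=\lceil C_0R\rceil$ with a large constant $C_0$. The parameter $s$ is chosen small, and then $R$ is chosen large. We write $\omega$ for any bound that tends to $0$ as $s\to0$, uniformly for $R\ge R_0(s)$.

\begin{lemma}[One boost]\label{lem:boost}
Suppose that step $n$ is a boost, with $b_n\ge0$, $\ell(h^n)\ge L_0$, $\zeta_n\le C\beta_n^2$ and $|f(h^n)|\ge c\delta_n$. Write $\delta=\delta_n$, $\lambda=\lambda_n$ and $\hat d=d^{n-1}/\|d^{n-1}\|$. Then $\|d^{n-1}\|\asymp\delta$, and the following hold.
\begin{itemize}
\item[\rm(a)] $E(u^n+t\hat d)\le E(u^n)-c\delta t+Ct^4$ for $t\ge0$.
\item[\rm(b)] $\zeta_{n+1}\le\omega\lambda$, and $h^{n+1}-h^n=\alpha_nf/|f|+O(\omega\lambda)$ with $\alpha_n\asymp\lambda$.
\item[\rm(c)] $\cE_k\le E(u^n)-c\delta\lambda$ for some $k$ with $n<k\le n+m$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:vel}, $\|w\|\asymp\delta$. Hence $\|d^{n-1}\|\asymp\delta$ and $\hat d=\hat w+O(\ell^2\delta)$, where $\hat w=w/\|w\|$. Also $\|v^n\|\le C\beta$. From $\|d^{n-1}\|\le s^2$ we get $\delta\le Cs^2$ and $c\delta^{5/6}\le\lambda\le s$. In particular $\beta\le\omega\lambda$.

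(a) We expand in $t$. Equation \eqref{eq:w} gives $\langle g,\hat w\rangle\le-\frac12\|w\|$. Since $\|K\hat w\|\le C\beta$, the linear coefficient is
\[
\langle\nabla E(u^n),\hat d\rangle=\langle g,\hat w\rangle+O(\ell^3\delta^2)\le-c\delta ,
\]
and the quadratic coefficient is $O(\ell^2\delta)$. The cubic coefficient is $2\int U\hat w^3+O(\ell^2\delta)$. It is $O(\delta^{1/2})$ because $\int qq'^3=0$. The remainder is $O(t^4)$. Young's inequality absorbs the quadratic and cubic terms, since
\[
\delta^{2/3}t^2=(\delta t)^{2/3}(t^4)^{1/3},\qquad \delta^{1/3}t^3=(\delta t)^{1/3}(t^4)^{2/3}.
\]

(b) Apply \eqref{eq:coord} with $d=\lambda\hat d$, and use \eqref{eq:vel}. All errors, including the one from resetting the memory, are $O(\lambda^2+\lambda\delta^{1/2}+\beta)=O(\omega\lambda)$.

(c) Fix a large $C_1$. If $\delta\ge C_1\lambda^3$, then (a) gives the claim with $k=n+1$. Otherwise take $k=n+\lceil C_2\ell\rceil$ with a large constant $C_2$. Since $\ell\le R/2$, we have $k\le n+m$ for large $C_0$, so the steps in between are plain. By Lemma \ref{lem:relax} they move $h$ by $O(\omega\lambda+\ell\delta)=O(\omega\lambda)$, and they lead to $\zeta_k\le C\beta$. Now (b), Lemma \ref{lem:profile}(a) and \eqref{eq:tube} give
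\[
\cE_k\le V(h^k)+C\beta^2\le V(h^n)-c\delta\lambda+C\beta^2\le E(u^n)-c\delta\lambda+C\beta^2 .
\]
Finally, $\beta^2\le\omega\delta\lambda$ because $\lambda\ge c\delta^{1/3}$ in this case.
\end{proof}

We now divide the iteration into phases. Call an index $n$ \emph{quiet} if step $n$ is plain and $\|d^{n-1}\|,\|d^n\|\le s^2$. Then $\|\nabla E(u^n)\|\le2s^2$. If the energy is bounded, Lemma \ref{lem:PS} puts $u^n$ within $\omega$ of a profile with $\ell\ge1/\omega$, and $|E(u^n)-\frac43N|\le\omega$. If $N\ge2$, then also $\zeta_n\le\omega$.

An \emph{epoch} starts at a quiet index $n_0$ with $N\ge2$ that does not belong to an earlier epoch. It ends at the first index $n_1$ with $\ell(h^{n_1})\le L_0+1$.

\begin{lemma}[One epoch]\label{lem:epoch}
Suppose that an epoch starts with $\ell(h^{n_0})\le R/N-\sqrt R$. Then it is finite, and the following hold.
\begin{itemize}
\item[\rm(a)] There are numbers $\alpha_n\asymp\delta_n$ at plain steps and $\alpha_n\asymp\lambda_n$ at boosts with the following property. For $n_0\le i<k\le n_1$ and $A_{ik}=\sum_{n=i}^{k-1}\alpha_n$,
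\begin{gather}
\sum_{n=i}^{k-1}\Big|h^{n+1}-h^n-\alpha_n\frac{f(h^n)}{|f(h^n)|}\Big|\le\omega(1+A_{ik})+C\sum_{n=i}^{k-1}\alpha_n\delta_n^{1/2},\label{eq:path}\\
A_{ik}\le C\ell(h^i),\qquad \delta_k\ge c\delta_i .\label{eq:len}
\end{gather}
\item[\rm(b)] Lemma \ref{lem:boost} applies to every boost of the epoch, provided $\cE_{n_0}\le E(u^0)+\eta$. Every run of consecutive plain steps in the epoch has length at most $2m$.
\item[\rm(c)] $\cE_{n_1}\le\frac43N-e^{-2L_0}$.
\end{itemize}
\end{lemma}
\begin{proof}
The proviso in (b) only serves to make the boosts well defined: by \eqref{eq:decay} and Lemma \ref{lem:boost}(c), it gives $b_n\ge0$ at each of them. We assume it here and verify it in Theorem \ref{thm:upper}.

We argue by induction over the steps, with the hypotheses
\[
\ell(h^n)\le R/N-1,\qquad \zeta_n\le\omega+C\beta_n^2 .
\]
The first hypothesis means that some gap exceeds $\ell$ by at least $1$. Hence $|f|\asymp\delta\asymp Z$ and $\|d^{n-1}\|\ge c\delta_n-\omega$.

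A boost at index $n$ is preceded by the quiet indices $n-m+1,\dots,n-1$. By the last inequality, an epoch cannot end at any of these indices or at $n$. Thus the boost follows at least $m-1$ plain steps of the same epoch. Since $\delta\ge e^{-R}$, Lemma \ref{lem:relax} gives $\zeta_n\le C\beta_n^2$ for large $C_0$. So Lemma \ref{lem:boost} applies. Its part (b) and Lemma \ref{lem:relax} preserve the hypothesis on $\zeta_n$.

Set $\alpha_n=24\tau|f(h^n)|$ at plain steps. The geometric error terms of Lemma \ref{lem:relax} sum to at most $\omega$ after the start of the epoch, and to at most $\omega\lambda_n$ after a boost. This proves \eqref{eq:path}. The function $\log Z$ has gradient $2f/Z$, of norm $\asymp1$, and a bounded Hessian. All steps in $h$ are small. For large $L_0$ and small $s$, \eqref{eq:path} therefore yields
\[
\log Z(h^k)\ge\log Z(h^i)+cA_{ik}-1 .
\]
This implies \eqref{eq:len}. It also gives $\ell(h^k)\le\ell(h^{n_0})+C$, which closes the induction. The $\alpha_n$ have a positive lower bound for fixed $R$, so the epoch is finite.

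Consider a run of plain steps. After $C(s)$ steps, Lemma \ref{lem:relax} gives $\|d^n\|\le C\delta_n+s^2/2$. If no later step exceeds $s^2$, the run ends within $m$ more steps. If one does, then $\delta_n\ge cs^2$ at that step. By \eqref{eq:len}, the epoch then ends within $C(s)$ more steps. The run thus has length at most $m+C(s)\le2m$.

At the end of the epoch, $\delta\ge e^{-2L_0-2}$. Lemma \ref{lem:profile}(a) and \eqref{eq:tube} give $\cE_{n_1}\le\frac43N-16\delta+C\ell\delta^{3/2}+\omega$, which proves (c).
\end{proof}

A \emph{pattern} is a function $\chi:\mathbb R/\mathbb Z\to\{\pm1\}$ with finitely many jumps. Its \emph{coarsening path} $(\chi_t)_{0\le t\le T}$ consists of stages. In each stage the two endpoints of the shortest interval move to its midpoint at unit speed, while all other jumps stay fixed. The path ends with a constant $\chi_T=\pm1$. We call $\chi$ \emph{generic} if the shortest interval is unique at every stage. This excludes finitely many hyperplanes of jump positions.

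This rule is the sharp-interface description of Allen--Cahn coarsening \cite{CP,Chen}; we use only the rule itself. We compare functions on $\T_R$ with patterns by
\[
\|u-\chi\|_*=\int_0^1|u(Rx)-\chi(x)|\,dx .
\]

\begin{theorem}\label{thm:upper}
Let $\chi$ be a generic pattern, and let $E_0,\sigma>0$. There are positive constants $s,r,C_0,C,R_0$ and $\rho<1$, depending only on $\chi,E_0,\sigma,W,\tau$, with the following property. Let $R\ge R_0$, $m=\lceil C_0R\rceil$ and $0\le\eta\le1$. Let $E(u^0)\le E_0$ and $\|u^0-\chi\|_*\le r$. Then Algorithm \ref{alg} is well defined, and the following statements hold.
\begin{itemize}
\item[\rm(i)] The iterates are $\eta$-stable. The energies at the starting points of successive boosts decrease.
\item[\rm(ii)] There are $0=t_0\le t_1\le\dots$, eventually equal to $T$, with $\|u^n-\chi_{t_n}\|_*\le\sigma$ for all $n$.
\item[\rm(iii)] There is an index $n_*$ such that $E(u^n)<1$ and $\|u^n-\chi_T\|\le C\rho^{\,n-n_*}$ for $n\ge n_*$. If $\eta>0$, then $n_*\le CR^2\eta^{-1/4}$.
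\item[\rm(iv)] If $u^0=U(h^0)$, where $h^0/R$ are the jumps of $\chi$, and $\ell_0=\ell(h^0)$, then
\[
n_*\le CR^2\big(\eta+e^{-2\ell_0}\big)^{-1/4}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Steps 1 to 3 form one induction over the phases of the iteration. Step 3 supplies the hypothesis of Lemma \ref{lem:epoch} at the start of each epoch.

\emph{Step 1: stability.} By \eqref{eq:decay} and \eqref{eq:seg}, the energy along a run of plain steps never exceeds its value at the start of the run. On a boost we use Lemma \ref{lem:boost}(a). If $t\le s\|d^{n-1}\|^{1/3}$, then $Ct^4\le c\delta t$ for small $s$. If $t\le sb_n^{1/4}$, then $Ct^4\le b_n$. In both cases the energy stays below $E(u^0)+\eta$. Consequently $\cE_n\le E(u^0)+\eta\le E_0+1$ for all $n$.

By Lemma \ref{lem:boost}(c) and \eqref{eq:decay}, consecutive boost indices $n<n'$ satisfy
\begin{equation}\label{eq:budget}
b_{n'}\ge b_n+c\delta_n\lambda_n .
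\end{equation}
The first budget is at least $\eta$. This proves (i).

\emph{Step 2: between epochs.} A boost is preceded by quiet indices and requires $E\ge1$, so boosts occur only within epochs. Before the first quiet index, and from the end of an epoch to the next quiet index, each step lowers $\cE_n$ by at least $cs^4$. Such a phase has at most $C(s)$ steps. It moves $u$ by at most $C(s)$ in $X$, hence by $O(R^{-1/2})$ in $\|\cdot\|_*$.

By Lemma \ref{lem:epoch}(c), the next quiet index has fewer layers. So the number of epochs is bounded in terms of $E_0$. Let $n_*$ be the first quiet index with no layers. Then $u^{n_*}$ is within $\omega$ of $\pm1$ and $\cE_{n_*}\le\omega$, so no further boost occurs. Near $\pm1$ we have $E(u)\asymp\|u\mp1\|^2\le C\|\nabla E(u)\|^2$. Hence \eqref{eq:plain} and \eqref{eq:decay} give geometric convergence at a rate independent of $R$.

\emph{Step 3: tracking.} Suppose that at the start of an epoch $u^{n_0}$ is close in $\|\cdot\|_*$ to a pattern $\chi'$, which is $\chi$ or the end of one of its stages. The step function with jumps $h^{n_0}/R$ differs from $u^{n_0}$ by $o(1)$ as $R\to\infty$. Let $r'$ be a small bound for its distance to $\chi'$. There are two cases.

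If $\ell(h^{n_0})\le4r'R$, then Lemma \ref{lem:epoch} applies. By \eqref{eq:path} and \eqref{eq:len}, all layers move by at most $Cr'R+C$ during the epoch. The iterates stay within $Cr'+o(1)$ of $\chi'$, and we keep $t_n$ constant.

If $\ell(h^{n_0})>4r'R$, then each jump of either step function lies within $r'$ of a jump of the other. Otherwise their distance would be at least $2r'$. So the jumps correspond one to one. By genericity, one gap $\ell_j$ is shorter than all others by at least $c_\chi R$, and Lemma \ref{lem:epoch} applies again. While half of this margin persists,
\[
f/|f|=(\mathbf e_j-\mathbf e_{j+1})/\sqrt2+o(1).
\]
Moreover $\sum\alpha_n\delta_n^{1/2}=o(R)$. Indeed, $\delta_n=o(1)$ until the shortest gap first falls below $\sqrt R$, and the remaining $\alpha_n$ sum to $O(\sqrt R)$ by \eqref{eq:len}. Thus \eqref{eq:path} gives
\[
h^n=h^{n_0}+A_{n_0n}(\mathbf e_j-\mathbf e_{j+1})/\sqrt2+O(\omega R)+o(R).
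\]
This motion shortens gap $j$ and, up to the error terms, no other gap. So the margin persists, and the epoch ends when gap $j$ has collapsed. The iterates follow the next stage of the coarsening path to within $Cr'+\omega+o(1)$. We advance $t_n$ by $A_{n_0n}/(\sqrt2R)$, truncated at the end of the stage, and set it to the end of the stage at $n_1$.

The number of epochs is bounded, so all errors are at most $Cr+\omega+o(1)$. We choose $r$ and $s$ small, and then $R_0$ large. At $n_*$ the current pattern is close to a constant, so it equals $\chi_T$, and this constant is the limit. This proves (ii) and the convergence in (iii).

\emph{Step 4: counting.} Constants may now depend on $s$. Let $M$ be the total number of boosts. Lemma \ref{lem:epoch}(b) and Step 2 give $n_*\le CR(M+1)$. By \eqref{eq:len}, the boost lengths sum to at most $CR$. By \eqref{eq:budget}, each of them is at least $s\eta^{1/4}$. Hence $M\le CR\eta^{-1/4}$, which completes (iii).

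In case (iv), the first epoch starts at $n=0$, and $\delta_n\ge c\delta_0$ throughout it. The first boost has length at least $c\delta_0^{1/3}$, so all later budgets are at least $c\delta_0^{4/3}$. As long as $b_n\le\delta_0$, \eqref{eq:budget} gives
\[
b_{n'}\ge b_n+c\delta_0b_n^{1/4},\qquad\text{and therefore}\qquad b_{n'}^{3/4}\ge b_n^{3/4}+c\delta_0 .
\]
So at most $C\delta_0^{-1/4}$ boosts of the first epoch have a budget below $\delta_0$. In later epochs at least two layers have disappeared, and the budget exceeds $1$. All remaining boosts therefore have length at least $s\delta_0^{1/4}$. Hence $M\le CR\delta_0^{-1/4}$. Together with (iii), this proves (iv).
\end{proof}

\section{Flat interfaces in higher dimensions}\label{sec:dim}
On the torus $\T_R^D$ with $D\ge2$, consider the energy per unit cross-section
\[
E_D(u)=R^{1-D}\int\tfrac12|\nabla u|^2+W(u).
\]
With the norm scaled in the same way, Theorem \ref{thm:upper} applies unchanged to data that depend only on $x_1$. A method might try to do better by bending the interfaces. The next theorem excludes this.

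\begin{theorem}
Fix $D\ge2$ and an even $N\ge2$, and let $R$ be large. Let $u^0=U(h^0)(x_1)$ have $N$ layers, and suppose that $\xi=\eta+e^{-2\ell(h^0)}\le R^{-6D}$. If $u^0,\dots,u^n\in H^1(\T_R^D)$ is $\eta$-stable for $E_D$ and $E_D(u^n)\le E_D(u^0)-1$, then $n\ge c\,\xi^{-1/4}$.
\end{theorem}
\begin{proof}
Write $u=\bar u+\varphi$, where $\bar u=U(h)+v$ is the mean over $x_2,\dots,x_D$. Consider the region
\[
|h-h^0|_\infty\le1,\qquad \|v\|\le R^{-3},\qquad \|\varphi\|_{H^1}\le R^{-2D}.
\]
The terms of the energy that are linear in $\varphi$ vanish. Since $W''$ and $W'''$ are bounded,
\[
R^{D-1}\big(E_D(u)-E(\bar u)\big)\ge\tfrac12Q(\varphi)-C\int|\varphi|^{2+2/D},\qquad Q(\varphi)=\int|\nabla\varphi|^2+W''(\bar u)\varphi^2 .
\]
Lemma \ref{lem:profile} gives $K\ge-C\beta$. Together with the Poincar\'e inequality in $x_2,\dots,x_D$, this yields
\[
Q(\varphi)\ge cR^{-2}\|\varphi\|_{L^2}^2-CR^{-3}\|\varphi\|_{H^1}^2 .
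\]
We also have $Q(\varphi)\ge\|\nabla\varphi\|_{L^2}^2-L\|\varphi\|_{L^2}^2$. A convex combination, with a small multiple of $R^{-2}$ as the second weight, gives $Q(\varphi)\ge cR^{-2}\|\varphi\|_{H^1}^2$. By the Sobolev inequality, the remainder is at most $CR^{-4}\|\varphi\|_{H^1}^2$. Hence
\[
E_D(u)\ge E(\bar u)+cR^{-D-1}\|\varphi\|_{H^1}^2 .
\]
While the polygon stays in the region, \eqref{eq:tube} now gives $\|v\|^2+R^{-D-1}\|\varphi\|_{H^1}^2\le C\xi$ and $E_D(u)\ge E_D(u^0)-C\xi$. So the polygon must leave the region, and it can do so only through $|h-h^0|_\infty=1$. Averaging is linear, so until then the means $\bar u$ form a polygon with at most $n$ segments that satisfies $\|v\|^2\le C\xi$. The proof of Theorem \ref{thm:lower} applies to it.
\end{proof}

\section{Conclusion}\label{sec:concl}
For generic well-prepared layers in one dimension, the optimal number of steps with energy excess $\eta$ is $(\eta+e^{-2\ell_0})^{-1/4}$, up to a factor $O(\varepsilon^{-2})$. Exact energy stability along the steps therefore has an exponential cost that no convex splitting or preconditioner removes. An excess of any fixed power of $\varepsilon$ lets the boosted second-order scheme follow the coarsening in polynomially many steps.

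The analysis assumes exact arithmetic and continuous space. The increments that are boosted are exponentially small, so an implementation must resolve them, and a spatial grid may pin the layers. We have not analysed these effects. Curved interfaces, the Cahn--Hilliard equation, and the remaining factor $\varepsilon^{-2}$ between the two bounds are also left open.

\end{document}
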